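\documentclass[journal]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Distances in a Random Gaussian ReLU Layer:\\ A Proof by Two Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giryes, Sapiro and Bronstein described how a wide ReLU layer with random Gaussian weights changes all the distances in a set of small mean width. We give a short proof of their theorem, in the sign-corrected form due to Gulcu and G\"ung\"or, with the original number of neurons and an exponential probability bound. The contraction principle is applied twice, once to remove a square and once to remove the ReLU, and what remains is the mean width itself. The proof uses no covering and no chaining, and the only result it imports is Gaussian concentration. The theorem on angles follows in a few lines. A separate supplement, also free of chaining, reduces the number of neurons to its optimal order.
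\end{abstract}

\section{Introduction}

A basic question about deep neural networks is what a layer does to the geometry of its input. For a linear layer with Gaussian weights the answer is classical: distances are nearly preserved. A rectified linear unit (ReLU) changes this answer, and makes the output distance depend on the angle between the inputs. Before presenting our argument, we recall what is known about this effect.

Cho and Saul computed the expected inner product of two outputs, now called the arc-cosine kernel \cite{ChoSaul}.

Giryes \emph{et al.} stated the uniform version: $C\delta^{-4}\omega(K)^4$ neurons bring all squared distances in a set $K$ of mean width $\omega(K)$ within $\delta$ of their expectations \cite[Theorem~3]{GSB}. Their proof computes mixed fourth moments and applies Bernstein's inequality to one pair of points. It then takes a union bound over a cover, whose size comes from Sudakov's inequality, and passes from the cover to $K$ by a perturbation argument.

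Gulcu and G\"ung\"or found a sign error in the stated expectation \cite{GG}, and an erratum followed \cite{GSBerr}. For the concentration part of the corrected theorem they refer to the original proof.

Dirksen \emph{et al.} proved distance preservation for layers with random biases \cite{DGJS}. Xia and Zhou bounded the relative distortion on cones in terms of the width of their normalized differences \cite{XZ}. Matzberger and Prochno studied how the distortion accumulated over many layers limits the recovery of the input \cite{MP}.

The corrected theorem can also be deduced, with a better dependence on $\delta$ and $\omega(K)$, from the bounds of Dirksen \cite{Dirksen} and Mendelson \cite{Mendelson} on quadratic and product empirical processes. That deduction leaves the work to a generic chaining theorem and to Talagrand's majorizing measure theorem.

\subsection{Contributions}

We show that neither a cover nor chaining is needed. The inputs of a neuron with weight vector $\g$ range over an interval whose length is the width of $K$ in the direction $\g$. Once the weights are fixed, the square is therefore a Lipschitz function on the relevant range, and it can be removed in the same way as the ReLU. This treats all pairs at once and gives an expected error of order $s+s^2$, where $s=\omega(K)/m^{1/4}$ and $m$ is the number of neurons. Requiring $s$ to be a small multiple of $\delta$ is exactly the hypothesis of \cite{GSB}.

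The tools are standard \cite{LT}. Contraction is commonly applied to the squares of a bounded class (see van de Geer \cite{vdG}) and to the activations of a network (see Bartlett and Mendelson \cite{BM}). The directional width already serves as a bound for a single neuron in \cite[Proposition~8]{GSB}. Our contribution is the observation that these devices alone yield the whole theorem. No result of \cite{GSB} is assumed.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:dist} states the results on distances and angles, and Section~\ref{sec:size} the supplement on the size of the layer. Section~\ref{sec:conc} concludes. The complete proof of the main theorem is Appendix~\ref{app:main}.

\section{A Single Random Layer}
\label{sec:model}

Let $\G\in\RR^{m\times n}$ have independent standard Gaussian rows $\g_1^T,\dots,\g_m^T$, and let $\M=\G/\sqrt m$. The layer maps $\x$ to $\rho(\M\x)$, where $\rho(t)=\max(t,0)$ acts on each coordinate. We write $\norm{\cdot}$ for the Euclidean norm and $\B^n_r$ for the centered ball of radius $r$.

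The width of a nonempty bounded set $K$ in the direction $\g$, and its Gaussian mean width, are
\[
W(\g)=\sup_{\x,\y\in K}\g^T(\x-\y),\qquad \omega(K)=\E W(\g),
\]
where $\g$ is standard Gaussian in the second formula. For $\theta=\angle(\x,\y)\in[0,\pi]$ put
\begin{align*}
\psi(\x,\y)&=\tfrac1\pi(\sin\theta-\theta\cos\theta),\\
\mu(\x,\y)&=\tfrac12\norm{\x-\y}^2-\norm{\x}\norm{\y}\psi(\x,\y),
\end{align*}
with $\theta=0$ if one of the vectors vanishes. As a function of $\theta$, $\psi$ starts at zero and has derivative $\theta\sin\theta/\pi\ge0$. Hence $\mu\le2$ on the unit ball.

All the suprema below are of continuous functions. They may be taken over countable dense subsets, and so are measurable.

\section{Distortion of Distances and Angles}
\label{sec:dist}

The following is Theorem~3 of \cite{GSB}, as corrected in \cite{GG}, with the probability made explicit. The constants are not optimized.

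\begin{thm}
\label{thm:main}
Let $K\subset\B_1^n$, $0<\delta\le1$ and $m\ge C\delta^{-4}\omega(K)^4$, where $C\ge520^4$. Then
\begin{equation}
\label{eq:main}
\sup_{\x,\y\in K}\Big|\norm{\rho(\M\x)-\rho(\M\y)}^2-\mu(\x,\y)\Big|\le\delta,
\end{equation}
except with probability at most $\min\{e^{-m\delta^2/512},\,130\,C^{-1/4}\}$.
\end{thm}

The exponential term is the one of interest. The other term shows that the probability is also high for sets so small that the hypothesis allows $m\delta^2$ to be small.

{\bf Remark 1} \emph{In \cite{GSB} the term containing $\psi$ is printed with a plus sign, and in that form the statement is false. For a unit vector $\x$ and $\y=-\x$, the squared output distance is $\norm{\M\x}^2$, which concentrates at $\mu=1$. The plus sign would predict $3$.}

Angles are controlled by adding the origin to the data.

\begin{cor}
\label{cor:angle}
Let $K\subset\B_1^n\setminus\B_\beta^n$ and $\delta<\beta^2/2$. If \eqref{eq:main} holds for $K\cup\{0\}$, then for all $\x,\y\in K$ the outputs are nonzero and
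\[
\big|\cos\angle(\rho(\M\x),\rho(\M\y))-\cos\angle(\x,\y)-\psi(\x,\y)\big|\le\frac{5\delta}{\beta^2}.
\]
Moreover, $\omega(K\cup\{0\})\le\omega(K)+1$.
\end{cor}

This recovers Theorem~4 of \cite{GSB}, whose error bound is $15\delta/(\beta^2-2\delta)$. When $\omega(K)\ge1$, adding the origin affects only the constant $C$. For smaller sets some extra condition on $m$ is unavoidable: a singleton would otherwise allow $m=1$, and its output would vanish with probability $1/2$.

The two statements are proved in Appendices~\ref{app:main} and~\ref{app:angle}.

\section{Layer Size}
\label{sec:size}

Remark~1 of \cite{GSB} suggests that the power of $\omega(K)$ might be lowered. The chaining results \cite{Dirksen,Mendelson} do lower it. The next statement, which plays no part in the proof of Theorem~\ref{thm:main}, shows that chaining can be avoided here too.

\begin{thm}
\label{thm:sharp}
Let $K\subset\B_1^n$, $0<\delta\le1$ and $m\ge C\delta^{-2}\omega(K)^2$, where $C\ge6400^2$. Then \eqref{eq:main} holds except with probability at most $\min\{e^{-m\delta^2/512},\,1600\,C^{-1/2}\}$.
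\end{thm}

The proof is in Appendix~\ref{app:sharp}. Neither exponent can be reduced. For $K=\{0,\x\}$ with $\norm{\x}=1$, the error has order $m^{-1/2}$ by the central limit theorem. For $K=\B_1^n$, where $\omega(K)^2$ has order $n$, any $m<n$ leaves a unit vector $\x$ in the kernel of $\M$, and the pair $(\x,0)$ has error $1/2$.

\section{Discussion and Conclusion}
\label{sec:conc}

The uniform estimate of \cite{GSB} is a consequence of symmetrization, contraction and Gaussian concentration. The formula for $\psi$ serves only to identify the mean. Its continuity, which a covering argument has to quantify, never enters. Apart from the computation of the mean, Appendix~\ref{app:main} uses only that $\rho$ is $1$-Lipschitz. Up to the values of the constants, it therefore applies to every $1$-Lipschitz activation, with $\mu$ replaced by the corresponding expectation.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
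\label{app:main}

We use two textbook propositions. The first is Gaussian concentration \cite[Theorem~5.6]{BLM}.

\begin{prop}
\label{prop:conc}
If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\PP(F-\E F\ge t)\le e^{-t^2/(2\ell^2)}$ for $t>0$.
\end{prop}

Integrating the two tails gives $\E|F-\E F|^4\le(2\ell)^4$.

The second consists of symmetrization and contraction \cite{LT}, whose usual proofs we include. Here and below, $\eps_1,\dots,\eps_m$ are independent uniform signs, independent of everything else.

\begin{prop}
\label{prop:sc}
(a) For a class of functions $f$ with an integrable envelope,
\[
\E\sup_f\sum_i\big(f(\g_i)-\E f(\g_i)\big)\le2\,\E\sup_f\sum_i\eps_if(\g_i).
\]
(b) If $\phi$ is $\ell$-Lipschitz on an interval $I$ and $A\subset I^m$ is bounded, then
\[
\E\sup_{a\in A}\sum_i\eps_i\phi(a_i)\le\ell\,\E\sup_{a\in A}\sum_i\eps_ia_i.
\]
\end{prop}

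{\it Proof:} (a) Take independent copies $\g_i'$. By Jensen's inequality the left side is at most $\E\sup_f\sum_i(f(\g_i)-f(\g_i'))$. Swapping $\g_i$ with $\g_i'$ whenever $\eps_i=-1$ inserts the signs without changing the law. Now split the supremum in two.

(b) Fix all the signs but $\eps_i$, and let $b(a)$ be the sum of the other terms. The average over $\eps_i$ is
\[
\tfrac12\sup_{a,a'\in A}\big[b(a)+b(a')+\phi(a_i)-\phi(a_i')\big].
\]
Bound the last difference by $\ell|a_i-a_i'|$, and drop the absolute value by the symmetry between $a$ and $a'$. This replaces $\phi(a_i)$ by $\ell a_i$. Do so for each $i$ in turn. \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{thm:main}:} Write $\omega=\omega(K)$ and $h(\x,\y)=\norm{\rho(\M\x)-\rho(\M\y)}$. Let $Z=\sup|h^2-\mu|$ be the left side of \eqref{eq:main}.

{\bf The mean:} In polar coordinates, $(\g^T\x,\g^T\y)$ has the law of $\xi\cdot(\norm{\x}\sin t,\norm{\y}\sin(t+\theta))$, where $t$ is uniform on $[0,2\pi)$ and $\xi\ge0$ is independent of $t$, with $\E\xi^2=2$. Thus, as in \cite{ChoSaul},
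\begin{align*}
\E\rho(\g^T\x)\rho(\g^T\y)
&=\frac{\norm{\x}\norm{\y}}{\pi}\int_0^{\pi-\theta}\!\sin t\,\sin(t+\theta)\,dt\\
&=\tfrac12\norm{\x}\norm{\y}\big(\cos\theta+\psi(\x,\y)\big).
\end{align*}
Expanding the square gives $\E h^2=\mu$.

{\bf Two contractions:} Since $h^2-\mu$ vanishes at $\x=\y$, we have $Z\le\sup(h^2-\mu)+\sup(\mu-h^2)$. Proposition~\ref{prop:sc}(a), applied to each term, gives
\begin{equation}
\label{eq:sym}
\E Z\le\frac4m\,\E\sup_{\x,\y\in K}\sum_i\eps_i\big(\rho(\g_i^T\x)-\rho(\g_i^T\y)\big)^2.
\end{equation}
Fix $\G$ and let $L=\max_iW(\g_i)$. Every difference in \eqref{eq:sym} lies in $[-L,L]$, where the square is $2L$-Lipschitz. Apply Proposition~\ref{prop:sc}(b) to the square and then to $\rho$:
\begin{align*}
\E_\eps\sup_{\x,\y}&\sum_i\eps_i\big(\rho(\g_i^T\x)-\rho(\g_i^T\y)\big)^2\\
&\le2L\,\E_\eps\sup_{\x,\y}\sum_i\eps_i\big(\rho(\g_i^T\x)-\rho(\g_i^T\y)\big)\\
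&=4L\,\E_\eps\sup_{\x}\sum_i\eps_i\rho(\g_i^T\x)\\
&\le4L\,\E_\eps\sup_{\x}\sum_i\eps_i\g_i^T\x
=2L\,\E_\eps W\Big(\sum_i\eps_i\g_i\Big).
\end{align*}
Both equalities use the symmetry of the signs. The vector $\sum_i\eps_i\g_i$ has the law of $\sqrt m\,\g$, so by Cauchy--Schwarz
\[
\E Z\le8m^{-1/2}\,\norm{L}_{L^2}\,\norm{W(\g)}_{L^2}.
\]

The function $W$ is $D$-Lipschitz, where $D$ is the diameter of $K$, and so $\norm{W(\g)-\omega}_{L^4}\le2D$. We have $D\le2$. We also have $2D\le3\omega$, because $\omega\ge\E|\g^T(\x-\y)|=\sqrt{2/\pi}\,\norm{\x-\y}$ for $\x,\y\in K$. Since $L\le\omega+(\sum_i|W(\g_i)-\omega|^4)^{1/4}$, it follows that
\[
\norm{L}_{L^2}\le\omega+4m^{1/4},\qquad\norm{W(\g)}_{L^2}\le4\omega.
\]
With $s=\omega/m^{1/4}\le C^{-1/4}\delta\le1/520$, we conclude that
\begin{equation}
\label{eq:EZ}
\E Z\le32s(s+4)\le130\,C^{-1/4}\delta\le\delta/4.
\end{equation}

{\bf The probability:} Markov's inequality and \eqref{eq:EZ} give $\PP(Z>\delta)\le130\,C^{-1/4}$. For the exponential bound, put
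\[
F=\sup_{\x,\y\in K}\Big|\sqrt{1+h^2}-\sqrt{1+\mu}\Big|.
\]
Each $h(\x,\y)$ is a $(2/\sqrt m)$-Lipschitz function of $\G$ in the Frobenius norm, and hence so is $F$. As $0\le\mu\le2$, the sum of the two square roots lies between $2$ and $F+2\sqrt3$. Therefore
\[
2F\le Z\le F(F+2\sqrt3).
\]
The left inequality gives $\E F\le\delta/8$, and the right one shows that $Z>\delta$ forces $F>\delta/4$. By Proposition~\ref{prop:conc},
\[
\PP(Z>\delta)\le\PP(F-\E F\ge\delta/8)\le e^{-m\delta^2/512}.
\]
This proves the theorem. \hfill$\Box$

\section{Proof of Corollary~\ref{cor:angle}}
\label{app:angle}

{\it Proof:} Let $\uu=\sqrt2\rho(\M\x)/\norm{\x}$ and $\vv=\sqrt2\rho(\M\y)/\norm{\y}$. By \eqref{eq:main} for the pairs $(\x,0)$ and $(\y,0)$, both $\norm{\uu}^2$ and $\norm{\vv}^2$ are within $2\delta/\beta^2<1$ of $1$. So is their geometric mean, whence
\[
|\cos\angle(\uu,\vv)-\uu^T\vv|\le\big|1-\norm{\uu}\norm{\vv}\big|\le2\delta/\beta^2.
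\]
Polarization, using these two pairs and $(\x,\y)$, gives
\[
|\uu^T\vv-\cos\angle(\x,\y)-\psi(\x,\y)|\le3\delta/\beta^2.
\]
Adding the two bounds proves the first claim.

For the second, fix $\x_0\in K$. Adding the origin increases $\sup_{\x\in K}\g^T\x$ by at most $\rho(-\g^T\x_0)$, whose mean is less than $1/2$. The mean width is twice the mean of this supremum. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

This appendix alone uses the Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Ver}: if two centered Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X_t\le\E\sup Y_t$.

It implies that $\omega(\rho(U))\le\omega(U)$. It also gives Chevet's inequality: for $U\subset\B^m_a$ and $T\subset\B^n_r$,
\begin{equation}
\label{eq:chevet}
\E\sup_{\uu\in U,\,\x\in T}\uu^T\G\x\le a\,\omega(T)+r\,\omega(U).
\end{equation}
Indeed, $\norm{\uu\x^T-\vv\y^T}_F^2\le2a^2\norm{\x-\y}^2+2r^2\norm{\uu-\vv}^2$, so we may compare with $\sqrt2(a\,\g^T\x+r\,\z^T\uu)$, where $\z$ is an independent standard Gaussian vector in $\RR^m$.

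We first treat the continuously differentiable function $\rho^2$, using the rotation argument of Maurey and Pisier \cite{Pisier}.

\begin{prop}
\label{prop:Q}
For $T\subset\B_r^n$,
\[
Q(T):=\E\sup_{\x\in T}\sum_i\eps_i\rho(\g_i^T\x)^2\le\pi\omega(T)^2+11r\sqrt m\,\omega(T).
\]
\end{prop}

{\it Proof:} Let $\G'$ be an independent copy of $\G$. Since $\E\rho(\g^T\x)^2=\norm{\x}^2/2$, Jensen's inequality gives
\begin{align*}
Q(T)\le{}&\E\sup_{\x}\sum_i\eps_i\big(\rho(\g_i^T\x)^2-\rho(\g_i'^T\x)^2\big)\\
&+\E\sup_{\x}\tfrac12\norm{\x}^2\sum_i\eps_i.
\end{align*}
The second term equals $\frac14\E|\sum_i\eps_i|\cdot(\sup_T\norm{\x}^2-\inf_T\norm{\x}^2)$, which is at most $\frac12r\sqrt m\operatorname{diam}(T)\le r\sqrt m\,\omega(T)$.

For the first term, join $\G'$ to $\G$ by $\G_t=\G\sin t+\G'\cos t$, $0\le t\le\pi/2$. For each $t$, the pair $(\G_t,\frac{d}{dt}\G_t)$ has the law of $(\G,\G')$. Write the difference as the integral of its derivative, using $(\rho^2)'=2\rho$, move the supremum inside the integral, and absorb the signs into the rows of $\G'$. This bounds the first term by
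\[
\pi\,\E\sup_{\x\in T}\rho(\G\x)^T\G'\x.
\]
Condition on $\G$ and apply \eqref{eq:chevet} to $\G'$, with $U=\rho(\G T)$ and $a=\sup_{\x\in T}\norm{\G\x}$. By \eqref{eq:chevet} with the unit ball in place of $U$, we have $\E a\le\omega(T)+2r\sqrt m$. Also,
\[
\E\,\omega(U)\le\E\,\omega(\G T)=\E\norm{\z}\cdot\omega(T)\le\sqrt m\,\omega(T).
\]
The first term is thus at most $\pi\omega(T)^2+3\pi r\sqrt m\,\omega(T)$, and $3\pi+1<11$. \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{thm:sharp}:} For real $a,b$ let
\[
p=(a-b)^2=\rho(a-b)^2+\rho(b-a)^2,\quad q=\rho(a)^2+\rho(b)^2.
\]
Checking the possible signs of $a$ and $b$ shows that
\[
(\rho(a)-\rho(b))^2=\min\{p,q\}=p-\rho(p-q).
\]
Substitute this into \eqref{eq:sym}, with $a=\g_i^T\x$ and $b=\g_i^T\y$. Split the supremum, remove the outer $-\rho$ by Proposition~\ref{prop:sc}(b), and split again. Each of the two copies of $p$ contributes at most $2Q(K-K)$, and $q$ contributes $2Q(K)$. Since $K-K\subset\B_2^n$ and $\omega(K-K)=2\omega$, Proposition~\ref{prop:Q} yields
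\[
\E Z\le\frac4m\big(4Q(K-K)+2Q(K)\big)\le800\Big(\frac{\omega}{\sqrt m}+\frac{\omega^2}{m}\Big).
\]
Hence $\E Z\le1600\,C^{-1/2}\delta\le\delta/4$. The last step of Appendix~\ref{app:main} now applies, with this bound in place of \eqref{eq:EZ}. \hfill$\Box$

\end{document}
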